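# The existence threshold of the AHO direction is nine for all but an explicit family of constraint maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Alizadeh–Haeberly–Overton (AHO) search direction for semidefinite programming solves a linear system that can be singular at a positive definite pair $(X,S)$. Tunçel and Wolkowicz proved that the system is nonsingular, whatever the constraints, if the ratio of the extreme eigenvalues of $XS$ is at most $9$. We ask for which *fixed* constraint maps this constant can be increased, when $(X,S)$ ranges over all positive definite pairs.

We give a complete answer. The constant can be increased if and only if the span of the constraint matrices, or its orthogonal complement, either is spanned by one semidefinite matrix or lies in the span of a positive definite matrix and a rank-one matrix. For every other map, each ratio greater than $9$ occurs at a singular pair. This includes every map whose rank and nullity are both at least three. The proof uses a minor operation on subspaces of symmetric matrices that preserves the sign of the AHO determinant. The classification also holds for each member of the Monteiro–Zhang family with a fixed scaling matrix.

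*AMS classification:* 90C22; 90C51; 15A24; 15A63

*Keywords:* Semidefinite programming; AHO direction; Lyapunov operator; Subspaces of symmetric matrices; Nets of conics

## 1. Introduction

Primal–dual interior-point methods for semidefinite programming (SDP) linearize a symmetrized form of the optimality conditions. The simplest symmetrization, $XS+SX=2\mu I$, gives the AHO direction [1]. Its linear system can be singular at interior points, as Todd, Toh and Tütüncü showed [12]. One therefore needs to know how far from the central path the direction remains defined.

The usual guarantees make no reference to the constraints. Shida, Shindoh and Kojima [11] proved that $XS+SX\succeq0$ suffices. Other conditions bound
$$\gamma(X,S):=\lambda_{\max}(XS)/\lambda_{\min}(XS).$$
Monteiro and Zanjácomo [9] obtained the condition $\gamma\le3$, Monteiro and Todd [8] obtained $\gamma<3+2\sqrt2$, and Tunçel and Wolkowicz [14] obtained $\gamma\le9$. Centrality conditions of this kind remain in use; see, e.g., [6]. In the other direction, [12–14] exhibit singular pairs for particular constraints. The smallest value among these examples is $\gamma\approx23.79$, in [14, Example 1.5]. We know of no later published improvement of either bound. The subsequent paper [5] concerns the Kronecker product conjectures of [14].

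In practice the constraint map $\mathscr A$ is fixed and known, and one would expect a bound valid for all maps to be pessimistic for most of them. Section 3.3 of [14] begins the study of conditions that depend on $\mathscr A$, but does not derive a bound on $\gamma$ from them. This leads to our question:

*For which constraint maps is the AHO direction defined throughout a neighbourhood $\gamma\le c$ with $c>9$?*

We list these maps. There are very few, so the constant $9$ is sharp for almost every constraint map individually, including every map of rank and nullity at least three.

Section 1.1 states the result and gives examples. Section 2 introduces the determinant and the minors used in the proof. Section 3 treats the maps with threshold $9$, and Section 4 treats the exceptions. Section 5 gives a topological consequence and the extension to the Monteiro–Zhang family.

### 1.1. Preliminaries; main result

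#### 1.1.1. Notation

The space $\mathcal S^n$ of real symmetric matrices of order $n$ has dimension $t(n):=n(n+1)/2$ and inner product $\langle A,B\rangle=\operatorname{trace}AB$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$, and $e_i$ denotes a standard basis vector. For vectors $a,b$ we write
$$a\circ b:=ab^{\mathrm T}+ba^{\mathrm T}.$$
The Lyapunov operator $L_X(A):=XA+AX$ on $\mathcal S^n$ is self-adjoint, and it is positive definite when $X\succ0$.

Let $\mathscr AX=(\langle A_i,X\rangle)_{i=1}^m$, with $A_1,\dots,A_m\in\mathcal S^n$ linearly independent. Consider the programs
$$\min\{\langle C,X\rangle:\mathscr AX=b,\ X\succeq0\},\qquad \max\{b^{\mathrm T}y:\mathscr A^*y+S=C,\ S\succeq0\}.$$
Put
$$\mathscr W:=\operatorname{span}\{A_1,\dots,A_m\},\qquad \mathscr L:=\mathscr W^\perp,\qquad d:=\dim\mathscr L=t(n)-m.$$
The AHO direction solves
$$\mathscr A\Delta X=b-\mathscr AX,\qquad \mathscr A^*\Delta y+\Delta S=C-\mathscr A^*y-S,$$
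$$L_S(\Delta X)+L_X(\Delta S)=2\mu I-XS-SX.$$
We call a pair $X,S\succ0$ *singular* if this square system is singular. Equivalently,
$$L_S(U)+L_X(W)=0\quad\text{for some }(U,W)\in\mathscr L\times\mathscr W,\ (U,W)\ne(0,0).\tag{1.1}$$
The equation in (1.1) says that $US+XW$ is skew-symmetric.

#### 1.1.2. The threshold of a constraint map

Define
$$\Gamma(\mathscr A):=\inf\{\gamma(X,S):X,S\succ0,\ (X,S)\text{ is singular}\},\qquad\inf\emptyset:=\infty.$$

**Theorem 1.1** (Tunçel–Wolkowicz [14, Theorem 3.11]). *For every $\mathscr A$, every singular pair satisfies $\gamma(X,S)>9$.*

**Definition 1.2.** A subspace of $\mathcal S^n$ is *exceptional* if

1. it equals $\operatorname{span}\{Q\}$ for some $Q\succeq0$; or
2. it is contained in $\operatorname{span}\{Q,xx^{\mathrm T}\}$ for some $Q\succ0$ and $x\neq0$.

The map $\mathscr A$ is *exceptional* if $\mathscr W$ or $\mathscr L$ is exceptional.

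**Theorem 1.3.**

1. *If $\mathscr A$ is not exceptional, then the values of $\gamma$ at singular pairs form exactly the interval $(9,\infty)$. In particular, $\Gamma(\mathscr A)=9$ whenever $3\le m\le t(n)-3$.*
2. *If $\mathscr A$ is exceptional, then $\Gamma(\mathscr A)>9$.*

By [14, Proposition 1.1], Part 1 also shows that the constant $\frac45$ in the condition $\|S^{1/2}XS^{1/2}-\nu I\|\le\frac45\nu$ cannot be increased for any nonexceptional map.

As in [14], all positive definite pairs are admitted. Each such pair is strictly feasible for the data $b=\mathscr AX$, $C=S$. We do not claim that singular pairs are feasible for prescribed $b,C$, or that a particular algorithm visits them.

#### 1.1.3. Examples

**Example 1.4.** The following pair shows the basic mechanism. Let $n=3$, and suppose that $U=e_1\circ e_2\in\mathscr L$ and $W=e_2\circ e_3\in\mathscr W$. For $0<p<1$, set
$$X=\begin{pmatrix}4/p&0&-1\\0&1-p&0\\-1&0&p\end{pmatrix},\qquad S=\begin{pmatrix}p&0&-1\\0&1-p&0\\-1&0&4/p\end{pmatrix}.$$
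Then $L_S(U)=(e_1-e_3)\circ e_2=-L_X(W)$, so the pair is singular. The eigenvalues of $XS$ are $9$, $1$ and $(1-p)^2$. For general constraints, neither $\mathscr L$ nor $\mathscr W$ need contain a matrix of low rank. Our task is to find this configuration in a suitable limit of the constraints.

**Example 1.5.** The Max-Cut constraint map $\mathscr AX=\operatorname{diag}(X)$ has threshold $9$ for all $n\ge3$. The same holds for the standard Lovász theta program, with one trace constraint and one constraint per edge, on any graph with at least four vertices and two edges.

**Example 1.6.** The SDP relaxation of minimizing a quadratic function over a sphere has constraint map $\mathscr AX=(X_{11},\operatorname{trace}X)$. This map is exceptional, so the number $3$ in Theorem 1.3 cannot be replaced by $2$. For $n\ge3$, every exceptional map with two constraints has $\mathscr W$ congruent to this space, $\operatorname{span}\{e_1e_1^{\mathrm T},I\}$.

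## 2. Linear algebra results

### 2.1. The determinant of the AHO system

Let $\Pi$ denote orthogonal projection, and define
$$F_{\mathscr W}(X,S):=\det\bigl(L_S\Pi_{\mathscr L}+L_X\Pi_{\mathscr W}\bigr).$$
This function vanishes exactly at the singular pairs. It is unaffected by an orthogonal change of basis in $\mathbb R^n$, and
$$F_{\mathscr W}(X,S)=F_{\mathscr L}(S,X).\tag{2.1}$$
Put $T:=L_S^{-1}L_X$. The operator $\Pi_{\mathscr L}+T\Pi_{\mathscr W}$ is block triangular with respect to $\mathscr L\oplus\mathscr W$, and $\det L_S>0$. Hence, for every basis $A_1,\dots,A_m$ of $\mathscr W$,
$$\operatorname{sign}F_{\mathscr W}(X,S)=\operatorname{sign}\det\bigl[\langle A_i,T(A_j)\rangle\bigr]_{i,j=1}^m.\tag{2.2}$$

We use the Nesterov–Todd scaling; see [12]. If $XS$ has eigenvalues $v_1^2,\dots,v_n^2$ with $v_i>0$, then
$$X=DVD^{\mathrm T},\qquad S=D^{-\mathrm T}VD^{-1},\qquad V=\operatorname{Diag}(v),\qquad \det D>0\tag{2.3}$$
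for some $D$. Indeed, write $X^{1/2}SX^{1/2}=OV^2O^{\mathrm T}$ with $O$ orthogonal and $\det O=1$, and take $D=X^{1/2}OV^{-1/2}$.

**Definition 2.1.** Let $n\ge3$. A subspace $\mathscr W\subseteq\mathcal S^n$ is *critical* if, for all $0<\xi<1$ and all $\mu_4,\dots,\mu_n>0$, there are $X,S\succ0$ such that $F_{\mathscr W}(X,S)<0$ and $XS$ has eigenvalues
$$9,\ 1,\ \xi^2,\ \mu_4,\dots,\mu_n.\tag{2.4}$$

By (2.1), $\mathscr W$ is critical if and only if $\mathscr L$ is. We refer to this fact as *duality*.

**Lemma 2.2.** *If $\mathscr W$ is critical, then each spectrum (2.4) occurs at a singular pair. In particular, every value $\gamma>9$ occurs at a singular pair.*

**Proof.** Real matrices with positive determinant form a connected set. By (2.3), the pairs with a given spectrum therefore form a connected set. It contains a pair with $F_{\mathscr W}<0$. It also contains $(V,V)$, where $F_{\mathscr W}=\det L_V>0$. So it contains a zero of $F_{\mathscr W}$. Taking all $\mu_i=1$ gives $\gamma=9/\xi^2$. □

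### 2.2. Minors of a subspace

For a subspace $H\subseteq\mathbb R^n$, let $\mathcal S(H)$ be the space of symmetric matrices with range in $H$. We identify it with $\mathcal S^{\dim H}$ using an orthonormal basis of $H$. Write
$$A|_H:=\Pi_HA\Pi_H,\qquad\mathscr W|_H:=\{A|_H:A\in\mathscr W\}.$$
Taking orthogonal complements inside $\mathcal S(H)$, we have
$$(\mathscr W|_H)^\perp=\mathscr L\cap\mathcal S(H),\qquad(\mathscr W\cap\mathcal S(H))^\perp=\mathscr L|_H.\tag{2.5}$$
We call $\mathscr W|_H$ and $\mathscr W\cap\mathcal S(H)$ *minors* of $\mathscr W$, by analogy with deletion and contraction in a matroid.

**Lemma 2.3.** *Let $\dim H\ge3$. If $\mathscr W|_H$ or $\mathscr W\cap\mathcal S(H)$ is critical in $\mathcal S(H)$, then $\mathscr W$ is critical.*

**Proof.** By duality and (2.5), it suffices to treat $\mathscr W|_H$. By induction on the codimension and a change of basis, we may take $H=e_n^\perp$.

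Fix a spectrum (2.4) and put $\mu:=\mu_n$. Choose a pair $(X',S')$ of order $n-1$ with the remaining eigenvalues and with $F_{\mathscr W|_H}(X',S')<0$. For $\tau>0$, the pair
$$X=X'\oplus(\tau),\qquad S=S'\oplus(\mu/\tau)$$
has the required spectrum. Write $A_i=\begin{pmatrix}B_i&u_i\\u_i^{\mathrm T}&c_i\end{pmatrix}$ and $T':=L_{S'}^{-1}L_{X'}$. Then
$$\langle A_i,T(A_j)\rangle=\langle B_i,T'(B_j)\rangle+2\tau\,u_i^{\mathrm T}(\mu I+\tau S')^{-1}(X'+\tau I)u_j+\frac{\tau^2}{\mu}c_ic_j.$$

Choose the basis of $\mathscr W$ in three groups, some possibly empty:

- in the first, the $B_i$ form a basis of $\mathscr W|_H$;
- in the second, $B_i=0$ and the $u_i$ are linearly independent;
- the third has at most one member, with $B_i=0$, $u_i=0$ and $c_i\ne0$.

Multiply the members of these groups by $1$, $\tau^{-1/2}$ and $\tau^{-1}$, respectively. As $\tau\downarrow0$, the matrix in (2.2) converges to
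$$\bigl[\langle B_i,T'(B_j)\rangle\bigr]\ \oplus\ \bigl[2u_i^{\mathrm T}X'u_j/\mu\bigr]\ \oplus\ \bigl[c_i^2/\mu\bigr].$$
The first block has negative determinant, and the other two are positive definite. Thus $F_{\mathscr W}(X,S)<0$ for small $\tau$. □

### 2.3. Split matrices

A matrix is *split* if it equals $a\circ b$ with $a,b$ linearly independent. Since
$$(x+y)\circ(x-y)=2(xx^{\mathrm T}-yy^{\mathrm T}),\tag{2.6}$$
the split matrices are exactly the indefinite matrices of rank two. The quadratic form of $a\circ b$ is $2(a^{\mathrm T}x)(b^{\mathrm T}x)$, so a nonzero product determines its factors up to order and scaling. For $v\neq0$, we have $A|_{v^\perp}=0$ if and only if $A\in v\circ\mathbb R^n$.

For a subspace $\mathscr K\subseteq\mathcal S^n$ and $v\ne0$, put $(\mathscr K:v):=\{y:v\circ y\in\mathscr K\}$. The identity $\langle A,v\circ y\rangle=2y^{\mathrm T}Av$ gives
$$(\mathscr L:v)=(\mathscr Wv)^\perp.\tag{2.7}$$
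If $a,b$ are a basis of a plane $K$, and $k\in K$ lies in neither $\mathbb Ra$ nor $\mathbb Rb$, then uniqueness of factors and a dimension count give
$$\mathcal S(K)=(k\circ K)\oplus\mathbb R(a\circ b).\tag{2.8}$$

Topological methods are a standard way to find matrices of low rank in real subspaces; see [3]. We need a matrix that is also indefinite. To get one we combine a construction of Hopf [4] with a theorem of Epstein [2]: *a lens space $L(p,q)$ with $p$ even, with an open ball removed, has no smooth embedding in the $4$-sphere.* We use only the case $L(2,1)=\mathbb{RP}^3$.

**Lemma 2.4.** *Every five-dimensional subspace $\mathscr K\subset\mathcal S^4$ contains a split matrix.*

**Proof.** Suppose not. Define $q(x):=\Pi_{\mathscr K^\perp}(xx^{\mathrm T})\in\mathscr K^\perp\cong\mathbb R^5$. By (2.6), $q$ vanishes at no more than one point of $\mathbb{RP}^3$. Remove an open ball, containing that point if it exists. On the compact remainder, $h:=q/\|q\|$ is a smooth map into the $4$-sphere.

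If $h(x)=h(y)$, then $xx^{\mathrm T}-s^2yy^{\mathrm T}\in\mathscr K$ for some $s>0$. By (2.6), $x$ and $y$ are parallel. So $h$ is injective.

If the derivative of $h$ at $x$ vanishes in the direction $z$, then $\Pi_{\mathscr K^\perp}(x\circ z)=2sq(x)$ for some $s$. Hence $x\circ(z-sx)\in\mathscr K$, which forces $z\in\mathbb Rx$. So $h$ is an immersion. It is therefore an embedding, contrary to Epstein's theorem. □

## 3. Constraint maps with threshold nine

### 3.1. Matrices of order three

Throughout this subsection $n=3$.

#### 3.1.1. Two sufficient conditions

Let $\mathscr E:=\{W\in\mathcal S^3:W_{12}=W_{23}=0\}$. Convergence of subspaces is understood in the Grassmannian.

**Lemma 3.1.** *Let $O_k$ be orthogonal matrices, and let $D_k=\operatorname{Diag}(d_{k1},d_{k2},d_{k3})\succ0$ satisfy $d_{k2}/d_{k1}\to0$ and $d_{k3}/d_{k2}\to0$. Suppose that*
$$D_kO_k^{\mathrm T}\,\mathscr W\,O_kD_k\ \longrightarrow\ \mathbb R(e_2\circ e_3)\oplus\mathscr E_0$$
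*for some subspace $\mathscr E_0\subseteq\mathscr E$. Then $\mathscr W$ is critical.*

**Proof.** Fix $0<\xi<1$ and put
$$V=\begin{pmatrix}2&0&1\\0&\xi&0\\1&0&2\end{pmatrix},\qquad X_k=O_kD_kVD_kO_k^{\mathrm T},\qquad S_k=O_kD_k^{-1}VD_k^{-1}O_k^{\mathrm T}.$$
The product $X_kS_k$ is similar to $V^2$, so its eigenvalues are $9,1,\xi^2$.

For $A\in\mathcal S^3$, let $B=L_{S_k}^{-1}L_{X_k}(A)$, and set
$$W=D_kO_k^{\mathrm T}AO_kD_k,\qquad Y=D_k^{-1}O_k^{\mathrm T}BO_kD_k^{-1}.$$
This defines a linear map $T_k:W\mapsto Y$. The matrix in (2.2) becomes $[\langle W_i,T_k(W_j)\rangle]$, where the $W_i$ may be any basis of the transformed subspace.

The matrix $BS_k-X_kA$ is skew-symmetric. With $N:=YV-VW$, this says that $D_kND_k^{-1}$ is skew-symmetric, that is,
$$N_{ii}=0,\qquad N_{ij}+(d_{kj}/d_{ki})^2N_{ji}=0\quad(i<j).$$
These six equations for $Y$ converge to the system $N_{ij}=0$ $(i\le j)$. With $\delta:=W_{33}-W_{11}$, the limiting system has the unique solution
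$$Y_{11}=W_{11}-\tfrac13\delta,\qquad Y_{22}=W_{22},\qquad Y_{33}=W_{33}-\tfrac13\delta,\qquad Y_{13}=W_{13}+\tfrac23\delta,$$
$$Y_{12}=(2W_{12}+W_{23})/\xi,\qquad Y_{23}=\tfrac12(\xi W_{23}-Y_{12}).$$
Thus $T_k$ converges to the map $T_\infty$ given by these formulas. This map preserves both $\mathscr E$ and $\mathscr E^\perp$. For $W\in\mathscr E$,
$$\langle W,T_\infty(W)\rangle=\tfrac13(2W_{11}-W_{13})^2+\tfrac23(W_{33}+W_{13})^2+W_{13}^2+W_{22}^2,$$
which is a positive definite form. On the other hand,
$$\langle e_2\circ e_3,T_\infty(e_2\circ e_3)\rangle=\xi-1/\xi<0.$$

Choose bases of the transformed subspaces that converge to $e_2\circ e_3$ together with a basis of $\mathscr E_0$. The limit of the matrix in (2.2) is the direct sum of a negative scalar and a matrix with positive definite symmetric part. Its determinant is negative. Hence $F_{\mathscr W}(X_k,S_k)<0$ for large $k$. □

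**Lemma 3.2.** *Let $a\circ b\in\mathscr W$ be split, with kernel $\mathbb Rf$. Suppose that some $y\notin\mathbb Rf$ satisfies $a^{\mathrm T}y=0$ and $f\circ y\in\mathscr L$. Then $\mathscr W$ is critical.*

By (2.7), the last hypothesis is equivalent to $y\perp\mathscr Wf$.

**Proof.** Choose orthonormal coordinates with $f\in\mathbb Re_1$ and $a\in\mathbb Re_3$. Then $y\in\operatorname{span}\{e_1,e_2\}$ and $b\in\operatorname{span}\{e_2,e_3\}$, and both have nonzero second coordinate.

Let $D=\operatorname{Diag}(\tau^{-1},1,\tau)$. The map $A\mapsto DAD$ multiplies the entry $(i,j)$ by $\tau^{i+j-4}$. Define the leading part of $A\neq0$ to be its nonzero antidiagonal with the least value of $i+j$. Gaussian elimination gives a basis of $\mathscr W$ whose leading parts are linearly independent. As $\tau\downarrow0$, the subspace $D\mathscr WD$ converges to their span $\mathscr W_\infty$.

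The matrix $\tau^{-1}D(a\circ b)D$ tends to a nonzero multiple of $e_2\circ e_3$, so $e_2\circ e_3\in\mathscr W_\infty$. The matrix $\tau^{-1}D^{-1}(f\circ y)D^{-1}$ is orthogonal to $D\mathscr WD$ and tends to a nonzero multiple of $e_1\circ e_2$. So $e_1\circ e_2\perp\mathscr W_\infty$.

The other three antidiagonals make up $\mathscr E$. Since $\mathscr W_\infty$ is spanned by matrices supported on single antidiagonals, Lemma 3.1 applies. □

#### 3.1.2. Pencils and nets

**Lemma 3.3.** *If $m\le2$ and $\mathscr W$ contains a split matrix, then $\mathscr W$ is critical.*

**Proof.** Write $\mathscr W=\operatorname{span}\{W,A\}$, where $W=a\circ b$ is split with unit kernel vector $f$, and $A$ may be zero. Put $k:=Af$, so that $\mathscr Wf=\mathbb Rk$.

If $f^{\mathrm T}Af\ne0$, then every nonzero $y$ orthogonal to $a$ and $k$ lies outside $\mathbb Rf$, and Lemma 3.2 applies. If $k\in\mathbb Ra$, it applies with any $y\in a^\perp\setminus\mathbb Rf$. The case $k\in\mathbb Rb$ is symmetric.

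There remains the case $k=\alpha a+\beta b$ with $\alpha\beta\ne0$. Here $A-k\circ f\in\mathcal S(f^\perp)$. By (2.8), after subtracting a multiple of $W$ we may assume that $A=k\circ z$ with $z^{\mathrm T}f=1$. Thus $A$ is split. Its kernel vector $f'$ is orthogonal to $k$ and is not parallel to $f$.

If $f'$ were orthogonal to one of $a,b$, it would be orthogonal to both, and hence parallel to $f$. Therefore $f'^{\mathrm T}Wf'\ne0$. The first case now applies with $W$ and $A$ interchanged. □

For $m=3$ we use the discriminant cubic of a net of conics, a classical tool; see [16]. We also need the fact that an irreducible complex plane cubic has $9$, $3$ or $1$ flexes at nonsingular points, according as it is nonsingular, nodal or cuspidal [15].

**Proposition 3.4.** *Every three-dimensional subspace of $\mathcal S^3$ is critical.*

**Proof.** Here $m=d=3$. By (2.7), for $v\ne0$,
$$\dim(\mathscr L:v)=3-\dim\mathscr Wv=\dim\bigl(\mathscr W\cap\mathcal S(v^\perp)\bigr).\tag{3.1}$$
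The same holds with $\mathscr W$ and $\mathscr L$ interchanged.

*Case 1: one of these dimensions is at least two for some $v$.* By duality, assume that $(\mathscr L:f)$ contains a plane $Y$.

Suppose $f\notin Y$. By (3.1), $\mathscr W\cap\mathcal S(f^\perp)$ contains a nonzero matrix of trace zero. This is a split matrix $a\circ b$ with kernel $\mathbb Rf$. Apply Lemma 3.2 with any nonzero $y\in Y\cap a^\perp$.

Suppose $f\in Y$, and write $Y=a^\perp$. Then $f\circ Y\subseteq\mathscr L\cap\mathcal S(a^\perp)$, so $\dim(\mathscr W:a)\ge2$. Hence $\mathscr W$ contains a split matrix $a\circ b$, whose kernel vector $f'$ lies in $Y$. Take $y=f$ if $f'\notin\mathbb Rf$, and take any $y\in Y\setminus\mathbb Rf$ otherwise. In both cases $f'\circ y\in\mathscr L$, and Lemma 3.2 applies.

*Case 2: all these dimensions are at most one.* Any two rank-one matrices lie in a common space $\mathcal S(v^\perp)$. So each of $\mathscr W$ and $\mathscr L$ contains at most one rank-one matrix, up to scaling.

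Let $p$ be the restriction of the determinant to $\mathscr W$. Its derivative at $W$ is $A\mapsto\langle\operatorname{adj}W,A\rangle$. Suppose that $p$ and its derivative vanish at a real $W\ne0$. Either $W$ has rank one, or $W$ has rank two and its kernel vector $f$ satisfies $ff^{\mathrm T}\in\mathscr L$. In the latter case $W$ spans $\mathscr W\cap\mathcal S(f^\perp)$. Thus $p\not\equiv0$, and the projective cubic $p=0$ has at most two real singular points.

This cubic has a real nonsingular point at which $p$ vanishes to order at least three along the tangent line. If $p$ is irreducible over $\mathbb C$, it has an odd number of flexes, and complex conjugation fixes one. If $p$ is reducible, it has one or three linear factors counted with multiplicity, and hence a real one. Any real nonsingular point of the corresponding line will do.

Let $W$ be such a point, and let $W,A\in\mathscr W$ span its tangent line. The matrix $W$ has rank two. In an orthonormal basis that begins with its kernel vector $f$, write
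$$W=\begin{pmatrix}0&0\\0&W'\end{pmatrix},\qquad A=\begin{pmatrix}\alpha&k^{\mathrm T}\\k&A'\end{pmatrix}.$$
Then
$$\det(W+sA)=s\alpha\det(W'+sA')-s^2k^{\mathrm T}\operatorname{adj}(W'+sA')k.$$
Since this is $O(s^3)$, we get $\alpha=0$ and $k^{\mathrm T}(\operatorname{adj}W')k=0$. Also $k\ne0$, because $\mathscr W\cap\mathcal S(f^\perp)=\mathbb RW$. The quadratic form of $W'$ therefore vanishes on the line perpendicular to $k$. It follows that $W=a\circ b$ is split, with $a=Af$.

Since $W$ is a nonsingular point, some $B\in\mathscr W$ has $f^{\mathrm T}Bf\ne0$. Then $W,A,B$ is a basis of $\mathscr W$, and $\mathscr Wf=\operatorname{span}\{a,Bf\}$. A nonzero vector $y$ orthogonal to this plane lies outside $\mathbb Rf$. Lemma 3.2 applies. □

### 3.2. Matrices of order four

**Proposition 3.5.** *If $n=4$ and $m,d\ge4$, then $\mathscr W$ is critical.*

**Proof.** Since $m+d=10$, duality lets us assume $m\ge5$. By Lemma 2.4, $\mathscr W$ contains a split matrix $a\circ b$. Suppose that $\mathscr W$ is not critical. By Lemma 2.3, none of its minors of order three is critical.

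*Step 1.* Let $v\ne0$ lie in the kernel of some split matrix of $\mathscr W$. That matrix belongs to $\mathscr W\cap\mathcal S(v^\perp)$. By Lemma 3.3 and Proposition 3.4, this minor has dimension at least four. By (2.5),
$$\dim\mathscr L|_{v^\perp}\le2.\tag{3.2}$$

*Step 2.* We find a hyperplane all of whose nonzero vectors satisfy (3.2). Put
$$K:=\operatorname{span}\{a,b\},\qquad\mathscr L_0:=\{U\in\mathscr L:U|_K=0\}.$$
Every $U\in\mathscr L_0$ maps $K$ into $K^\perp$.

Suppose that $Ub\notin\mathbb R\,Ua$ for some $U\in\mathscr L_0$. Choose a nonzero $v\in K^\perp$ with $Ua\in\mathbb Rv$ and $Ub\notin\mathbb Rv$. Let $H=v^\perp$, and let $f$ span $H\cap K^\perp$. Since $U|_K=0$, we have $U|_H=f\circ y$ for some $y\in H$. This matrix annihilates $a$ but not $b$, so $a^{\mathrm T}y=0$ and $y\notin\mathbb Rf$. By (2.5) and Lemma 3.2, $\mathscr W\cap\mathcal S(H)$ is critical, a contradiction.

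Thus $Ub\in\mathbb R\,Ua$ for all $U\in\mathscr L_0$, and by symmetry $Ua\in\mathbb R\,Ub$. So $Ua\mapsto Ub$ is a well-defined invertible linear map of $\mathscr L_0a$, and every nonzero vector is an eigenvector. It is therefore multiplication by a scalar $\rho\ne0$. (If $\mathscr L_0a=\{0\}$, take $\rho=1$.) Put $k:=b-\rho a$. Then $\mathscr L_0k=\{0\}$, and by (2.8),
$$k\circ\mathbb R^4\subseteq\mathscr L_0^\perp=\mathscr W+\mathcal S(K)=\mathscr W+k\circ K.$$
Hence $(\mathscr W:k)+K=\mathbb R^4$, and $(\mathscr W:k)$ contains a plane $Z$ with $Z\cap K=\{0\}$.

Each nonzero $v\in k^\perp$ is orthogonal to some nonzero $z\in Z$. It then lies in the kernel of the split matrix $k\circ z\in\mathscr W$. So (3.2) holds for all nonzero $v\in k^\perp$.

*Step 3.* Let $\mathscr L_1\subseteq\mathscr L$ have dimension four. By (3.2),
$$\dim(\mathscr L_1:v)\ge2\qquad\text{for all nonzero }v\in k^\perp.$$
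Choose a nonzero $v_1\in k^\perp$ and a plane $Y_1\subseteq(\mathscr L_1:v_1)$. Next choose $v_2\in k^\perp\setminus(Y_1\cup\mathbb Rv_1)$ and a plane $Y_2\subseteq(\mathscr L_1:v_2)$. A nonzero matrix in both $v_1\circ Y_1$ and $v_2\circ Y_2$ would be a multiple of $v_1\circ v_2$, which would force $v_2\in Y_1$. Therefore
$$\mathscr L_1=(v_1\circ Y_1)\oplus(v_2\circ Y_2).$$

With $E:=\operatorname{span}\{v_1,v_2\}$, this gives $\mathscr L_1|_{E^\perp}=\{0\}$. For $v\in k^\perp\setminus E$ it follows that $(\mathscr L_1:v)\subseteq E$, and hence that $(\mathscr L_1:v)=E$. Such vectors $v$ span $k^\perp$. Thus $\mathscr L_1$ contains all $v\circ y$ with $v\in k^\perp$ and $y\in E$. These matrices span a space of dimension five, a contradiction. □

### 3.3. Matrices of arbitrary order

**Theorem 3.6.** *If $3\le m\le t(n)-3$, then $\mathscr W$ is critical.*

**Proof.** We use induction on $n\ge3$. Proposition 3.4 covers $n=3$. Let $n\ge4$, and by duality assume $m\le d$. Proposition 3.5 covers $n=4$ with $m\ge4$. In the remaining cases either $n=4$ and $m=3$, or $n\ge5$ and $m\le\lfloor t(n)/2\rfloor$. In both, $m\le t(n-1)-3$.

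Choose a three-dimensional subspace $\mathscr W_0\subseteq\mathscr W$. A nonzero matrix has at most two factors $v$, up to scaling. Hence the points $[v]\in\mathbb{RP}^{n-1}$ with $(\mathscr W_0:v)\ne\{0\}$ form a semialgebraic set of dimension at most two. Since $n-1\ge3$, some $[v]$ lies outside this set. The map $A\mapsto A|_{v^\perp}$ is then injective on $\mathscr W_0$, so
$$3\le\dim\mathscr W|_{v^\perp}\le m\le t(n-1)-3.$$
This minor is critical by induction, and Lemma 2.3 completes the proof. □

### 3.4. One or two constraints

**Proposition 3.7.** *If $n\ge3$, $m\le2$ and the subspace $\mathscr W$ is not exceptional, then $\mathscr W$ is critical.*

**Proof.** Suppose first that some $A\in\mathscr W$ satisfies
$$A\text{ is indefinite},\qquad\lambda_2(A)\ge0\ge\lambda_{n-1}(A).\tag{3.3}$$
Let $H$ be spanned by eigenvectors for $\lambda_1$ and $\lambda_n$ and by a third vector $w$. If $A$ is singular, let $w$ be a nonzero kernel vector. Otherwise $\lambda_2>0>\lambda_{n-1}$. In that case, working in an orthonormal eigenbasis, let $w$ be a nonzero combination of the eigenvectors for $\lambda_2$ and $\lambda_{n-1}$ with $w^{\mathrm T}Aw=0$. Then $A|_H$ is split, and Lemmas 3.3 and 2.3 apply.

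The zero subspace is exceptional. If $\mathscr W=\mathbb RA$ and (3.3) fails, then either $A$ is semidefinite or, up to sign, $\lambda_{n-1}(A)>0>\lambda_n(A)$. In the second case, adding a suitable rank-one matrix makes $A$ positive definite. So $\mathscr W$ is exceptional in both cases.

We may therefore assume that $m=2$ and that no member of $\mathscr W$ satisfies (3.3). The continuous odd function $\lambda_2+\lambda_{n-1}$ vanishes at some $A$ on the unit circle of $\mathscr W$. There $\lambda_2\ge0\ge\lambda_{n-1}$, so $A$ is semidefinite. Hence $\lambda_2=\lambda_{n-1}=0$, and $A$ has rank one. Thus
$$\mathscr W=\operatorname{span}\{xx^{\mathrm T},Q\},\qquad\|x\|=1.$$

The form $Q$ is not definite on $x^\perp$, since otherwise $\mathscr W$ would contain a positive definite matrix and be exceptional. It is not zero on $x^\perp$, since otherwise $Q$ would be split and satisfy (3.3). So there is a plane $E\subseteq x^\perp$, with orthonormal basis $f,y$, such that $f^{\mathrm T}Qf=0$ and $Q|_E\ne0$. Put $H:=E\oplus\mathbb Rx$. By Lemma 2.3, it suffices to show that $\mathscr W|_H$ is critical.

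If $f^{\mathrm T}Qy\ne0$, then $Q$ is nonsingular and indefinite on $E$. For a suitable $c$, the matrix $Q|_H+cxx^{\mathrm T}$ is singular on $H$. It is indefinite, hence split, and Lemma 3.3 applies.

If $f^{\mathrm T}Qy=0$, scale $Q$ so that $y^{\mathrm T}Qy=1$. For some $\rho,\sigma\in\mathbb R$,
$$\mathscr W|_H=\operatorname{span}\{xx^{\mathrm T},\ (y+\sigma x)(y+\sigma x)^{\mathrm T}+\rho\,f\circ x\}.$$
For small $\varepsilon>0$ put $\theta=\varepsilon^3$. Pass to the orthonormal basis
$$f,\qquad y\cos\theta+x\sin\theta,\qquad -y\sin\theta+x\cos\theta,$$
and apply $D=\operatorname{Diag}(\varepsilon^{-1},1,\varepsilon^4)$. The vectors $f$, $x$ and $y+\sigma x$ become
$$\varepsilon^{-1}e_1,\qquad(e_2+\eta e_3)\sin\theta,\qquad e_2+O(\varepsilon^3),$$
where $\eta:=\varepsilon^4\cot\theta\sim\varepsilon$. The transformed subspace is therefore spanned by
$$B_1=(e_2+\eta e_3)(e_2+\eta e_3)^{\mathrm T},\qquad B_2=e_2e_2^{\mathrm T}+O(\varepsilon^2).$$
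As $\varepsilon\downarrow0$, we have $B_2\to e_2e_2^{\mathrm T}\in\mathscr E$ and $(B_1-B_2)/\eta\to e_2\circ e_3$. Lemma 3.1 applies. □

**Proof of Theorem 1.3, Part 1.** If $n\le2$, one of $\mathscr W,\mathscr L$ has dimension at most one, and every such subspace is exceptional. So $n\ge3$. By duality we may assume $m\le d$. Theorem 3.6 or Proposition 3.7 shows that $\mathscr W$ is critical. Lemma 2.2 and Theorem 1.1 now give the interval $(9,\infty)$. The last assertion holds because exceptional subspaces have dimension at most two. □

## 4. Constraint maps with a larger threshold

We first determine what a sequence of singular pairs with $\gamma\to9$ must look like. This is the equality case of the argument in [14, Theorem 3.11], which rests on the sign of $\operatorname{trace}M^2$.

**Lemma 4.1.** *Let $V=\operatorname{Diag}(v)$ with $1\le v_i\le3$. Let $U,W\in\mathcal S^n$ be orthogonal and not both zero. Suppose that all eigenvalues of $M:=UV+VW$ lie on the imaginary axis. Then:*

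1. *$W$ is indefinite;*
2. *if $G\succeq0$ and $GM+M^{\mathrm T}G=0$, then $GW=0$.*

**Proof.** Put $B=\frac12(U+W)$ and $R=\frac12(U-W)$. Then $\|B\|_F=\|R\|_F\neq0$ and
$$M_{ij}=(v_i+v_j)B_{ij}+(v_j-v_i)R_{ij}.$$
Consequently,
$$0\ge\operatorname{trace}M^2=\sum_{i,j}\bigl[(v_i+v_j)^2-4\bigr]B_{ij}^2+\sum_{i,j}\bigl[4-(v_i-v_j)^2\bigr]R_{ij}^2.$$
Every term on the right is nonnegative, so every term vanishes. Thus $B_{ij}=0$ unless $v_i=v_j=1$, and $R_{ij}=0$ unless $\{v_i,v_j\}=\{1,3\}$.

In particular, $B$ and $R$ have disjoint supports, so $W=B-R\ne0$. Also $2\operatorname{trace}W=2\operatorname{trace}B=\operatorname{trace}M=0$. This proves Part 1.

Let $J$ be diagonal, with $J_{jj}=-1$ if $v_j=3$ and $J_{jj}=1$ otherwise. The same support conditions give $M=2WJ$. The eigenvalues of $M$ are imaginary and $\operatorname{trace}M^2=0$, so $M$ is nilpotent. Hence $G^{1/2}e^{sM}$ is a polynomial in $s$. Its Frobenius norm is constant, because $GM+M^{\mathrm T}G=0$. The polynomial is therefore constant, which gives $GM=0$ and then $GW=0$. □

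**Proof of Theorem 1.3, Part 2.** By (2.1) we may assume that $\mathscr W$ is exceptional. Suppose that $\Gamma(\mathscr A)=9$, and take singular pairs $(X_k,S_k)$ with $\gamma(X_k,S_k)\to9$. Multiplying $X_k$ by a positive scalar preserves singularity, so we may assume $\lambda_{\min}(X_kS_k)=1$.

Let $D_k,V_k$ be as in (2.3), and let $(\hat U_k,\hat W_k)$ be a solution of (1.1). Define
$$U_k=D_k^{-1}\hat U_kD_k^{-\mathrm T},\qquad W_k=D_k^{\mathrm T}\hat W_kD_k,$$
$$M_k=U_kV_k+V_kW_k,\qquad G_k=D_k^{\mathrm T}D_k/\|D_k\|_F^2.$$
Normalize the solution so that $\|U_k\|_F^2+\|W_k\|_F^2=1$. We have $\langle U_k,W_k\rangle=0$. The matrix
$$D_kM_kD_k^{-1}=\hat U_kS_k+X_k\hat W_k$$
is skew-symmetric. So $M_k$ has imaginary spectrum, and $G_kM_k+M_k^{\mathrm T}G_k=0$.

Along a subsequence, $(V_k,U_k,W_k,G_k)$ converges to some $(V,U,W,G)$ with $\operatorname{trace}G=1$. By Lemma 4.1,
$$W\text{ is indefinite},\qquad GW=0.\tag{4.1}$$
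If $\mathscr W$ is spanned by a semidefinite matrix, then $W$ is semidefinite, contrary to (4.1).

Otherwise $\mathscr W\subseteq\operatorname{span}\{Q,xx^{\mathrm T}\}$ with $Q\succ0$. Write
$$W_k=\alpha_kQ_k+\beta_kx_kx_k^{\mathrm T},\qquad Q_k:=\frac{D_k^{\mathrm T}QD_k}{\|D_k\|_F^2},\qquad x_k:=\frac{D_k^{\mathrm T}x}{\|D_k^{\mathrm T}x\|}.$$
We have $\lambda_n(Q)G_k\preceq Q_k\preceq\lambda_1(Q)G_k$. Along a further subsequence, $x_k\to\bar x$ and $Q_k\to\bar Q$, where $\bar Q\ne0$ has the same range as $G$. By (4.1), the ranges of $\bar Q$ and $W$ are orthogonal.

If a subsequence of $(\alpha_k)$ converges to some $\alpha$, then $W-\alpha\bar Q$ has rank at most one. But orthogonality of the ranges gives $\operatorname{rank}(W-\alpha\bar Q)\ge\operatorname{rank}W\ge2$.

Hence $|\alpha_k|\to\infty$. Dividing $W_k$ by $\alpha_k$ shows that $\bar Q$ is a nonzero multiple of $\bar x\bar x^{\mathrm T}$, so $W\bar x=0$. The matrices $W_k|_{x_k^\perp}=\alpha_kQ_k|_{x_k^\perp}$ are semidefinite, and they converge to $W|_{\bar x^\perp}=W$. This again contradicts (4.1). Therefore $\Gamma(\mathscr A)\neq9$, and Theorem 1.1 gives $\Gamma(\mathscr A)>9$. □

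**Remark 4.2.** This compactness argument does not compute the threshold of an exceptional map. The threshold can be infinite. For $\mathscr A=\operatorname{trace}$, the matrix in (2.2) is the positive number $\operatorname{trace}S^{-1}X$.

## 5. A topological property; the Monteiro–Zhang family

The singular pairs form a set of measure zero [14, Theorem 4.1]. For nonexceptional maps, they nevertheless separate every neighbourhood larger than the one in Theorem 1.1.

**Corollary 5.1.** *Let $\mathscr A$ be nonexceptional and let $c>9$. The set of nonsingular pairs $X,S\succ0$ with $\gamma(X,S)<c$ is disconnected.*

**Proof.** The subspace $\mathscr W$ is critical by Section 3. So the continuous function $F_{\mathscr W}$ takes a negative value on this set. It is positive at $(I,I)$, and it vanishes nowhere on the set. □

The Monteiro–Zhang family [10] replaces the equation in (1.1) by
$$H_P(US+XW)=0,\qquad H_P(M):=PMP^{-1}+(PMP^{-1})^{\mathrm T},$$
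where $P$ is nonsingular.

**Corollary 5.2.** *For each fixed nonsingular $P$, Theorem 1.3 holds for the direction defined by $H_P$, with the same exceptional maps.*

**Proof.** We use the scaling argument of Monteiro [7]. The equation $H_P(US+XW)=0$ is the homogeneous AHO equation at the pair $(PXP^{\mathrm T},P^{-\mathrm T}SP^{-1})$, for the orthogonal complements $P\mathscr LP^{\mathrm T}$ and $P^{-\mathrm T}\mathscr WP^{-1}$. This change of variables is a bijection on positive definite pairs and preserves the spectrum of $XS$. Definition 1.2 is invariant under congruence, so Theorem 1.3 applies. □

It is essential here that $P$ is fixed. Choices that depend on the iterate, such as $P=S^{1/2}$ or the Nesterov–Todd scaling, give directions that are defined at every positive definite pair [12].

## References

[1] F. Alizadeh, J.-P.A. Haeberly, M.L. Overton, Primal–dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, SIAM J. Optim. 8 (1998) 746–768.

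[2] D.B.A. Epstein, Embedding punctured manifolds, Proc. Amer. Math. Soc. 16 (1965) 175–176.

[3] D. Falikman, S. Friedland, R. Loewy, On spaces of matrices containing a nonzero matrix of bounded rank, Pacific J. Math. 207 (2002) 157–176.

[4] H. Hopf, Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume, Vierteljschr. Naturforsch. Ges. Zürich 85 (1940) 165–177.

[5] N. Kalantarova, L. Tunçel, On the spectral structure of Jordan–Kronecker products of symmetric and skew-symmetric matrices, arXiv:1805.09737.

[6] A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080.

[7] R.D.C. Monteiro, Polynomial convergence of primal–dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, SIAM J. Optim. 8 (1998) 797–812.

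[8] R.D.C. Monteiro, M.J. Todd, Path-following methods, in: Handbook of Semidefinite Programming, Kluwer, Boston, 2000, pp. 267–306.

[9] R.D.C. Monteiro, P.R. Zanjácomo, A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming, Math. Programming 78 (1997) 393–396.

[10] R.D.C. Monteiro, Y. Zhang, A unified analysis for a class of long-step primal–dual path-following interior-point algorithms for semidefinite programming, Math. Programming 81 (1998) 281–299.

[11] M. Shida, S. Shindoh, M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, SIAM J. Optim. 8 (1998) 387–396.

[12] M.J. Todd, K.C. Toh, R.H. Tütüncü, On the Nesterov–Todd direction in semidefinite programming, SIAM J. Optim. 8 (1998) 769–796.

[13] P. Tseng, Further notes on the existence of search directions in interior-point methods for the monotone semi-definite LCP, Technical report, University of Washington, 1996.

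[14] L. Tunçel, H. Wolkowicz, Strengthened existence and uniqueness conditions for search directions in semidefinite programming, Linear Algebra Appl. 400 (2005) 31–60.

[15] R.J. Walker, Algebraic Curves, Princeton University Press, Princeton, 1950.

[16] C.T.C. Wall, Nets of conics, Math. Proc. Cambridge Philos. Soc. 81 (1977) 351–364.
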